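\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\kh}{\mathsf{Kh}}
\newcommand{\LKh}{\mathsf{L}_{\kh}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{How Hard it is to Flatten Knowing How:\\ A Tight Trade-off between Size, Modal Depth and Fresh Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Hard it is to Flatten Knowing How}
\institute{}
\maketitle

\begin{abstract}
We study the cost of removing nested modalities in the logic of `knowing how' over linear plans, with the usual infinite supply of actions. We prove that rewriting a formula of length $n$ to modal depth $d$, with at most $k$ fresh proposition symbols interpreted over the same transition system, takes $2^{\Theta(\log n+(n/(k+1))^{1/d})}$ distinct subformulas in the worst case. In particular, $\Theta(n/\log n)$ fresh symbols are necessary and sufficient for an unnested form of polynomial size. Using a recent matrix rigidity theorem of Cao, Qi and Wang, we also show that $\Omega(n^{1/4}/\log n)$ fresh symbols remain necessary for such a form if any conservative extension is allowed.

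\keywords{Knowing How \and Normal Forms \and Lower Bounds.}
\end{abstract}

\section{Introduction}

Epistemic logic began as a theory of \emph{knowing that}~\cite{Hintikka}, and has since been extended to other kinds of knowledge. Among these, \emph{knowing how} stands out for its connection with planning. In the logic $\LKh$ of Wang~\cite{Wang15,Wang18}, the formula $\kh(\psi,\chi)$ says that a single sequence of actions can be run to completion from every $\psi$-state, and always ends in a $\chi$-state. The modality can be nested, so that the goal of one ability may depend on which other abilities the agent has.

The main reasoning tasks for $\LKh$ are now well understood. Model checking is \textsf{PSpace}-complete~\cite{DF23}. Areces, Cassano, Castro, Fervari and Saravia~\cite{ACCFS} placed satisfiability in $\Sigma_2^P$, and it has recently been proved \textsf{NP}-complete~\cite{ABCCDF}. Both results on satisfiability rest on an analysis of formulas without nesting. In~\cite{ACCFS}, arbitrary formulas are brought into this \emph{leaf normal form} by a procedure called \textsc{Flatten}, which names each modal subformula with a fresh proposition symbol. One can instead split cases on the truth values of modal subformulas, as in the classical reduction of S5 to modal depth one~\cite{HC}. The first method spends up to linearly many symbols, and the second may give a formula of exponential size. This leaves open whether a better normal form could save on both, perhaps by tolerating a few levels of nesting.

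We determine how far this part of~\cite{ACCFS} can be improved. Equisatisfiability alone imposes no bound on size, since every formula is equisatisfiable with $\top$ or $\bot$. We therefore ask for what the naming of subformulas provides: the input holds at a state exactly when the output holds there for some valuation of the fresh symbols. For inputs of length $n$, and outputs with modal depth at most $d$ and at most $k$ fresh symbols, we prove that the worst-case number of distinct subformulas of an optimal output is
\[
2^{\Theta\left(\log n+(n/(k+1))^{1/d}\right)}.
\]
The constants do not depend on $d$ or $k$. Thus, within polynomial size, the number of symbols used by \textsc{Flatten} can be lowered to $O(n/\log n)$ and no further, and each of a fixed number of additional levels of nesting saves one more factor of $\log n$. The lower bound needs no complexity assumption. It already holds over finite deterministic systems, with no bound on their number of actions.

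We then consider a weaker requirement, under which the output need only have the same consequences as the input in the original vocabulary. Its models may now have additional states and different transitions. We show that a leaf normal form of polynomial size still needs $\Omega(n^{1/4}/\log n)$ fresh symbols. This second bound uses a theorem from the preprint~\cite{CQW}; the first is self-contained.

Several earlier works are close to ours. Succinctness results in modal logic usually compare different sets of operators (see, e.g.,~\cite{FHIK}). In that setting, it is shown in~\cite{BKS} that S5 formulas can be balanced to logarithmic depth. For propositional logic, it is shown in~\cite{EKMS} that a CNF encoding of parity with $k$ auxiliary variables needs $\Omega(2^{n/(k+1)}/n)$ clauses. This has the same shape as our case $d=1$, but it relies on the clausal form, whereas we leave the Boolean structure unrestricted. We know of no earlier lower bound on fresh symbols for normal forms of $\LKh$.

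Our upper bound combines definitions in the style of Tseitin~\cite{Tseitin} with decompositions of syntax trees that are familiar from Boolean depth reduction~\cite{Spira,KPPY}. For the lower bound we regard nested modalities as a tree of queries, as Gottlob does for Carnap's logic~\cite{Gottlob}, and we encode the tree evaluation problem of~\cite{CMWBS}. Modal depth then plays the role of rounds in pointer chasing~\cite{NW}, and our count of accepted inputs is in the spirit of~\cite{PPZ}. The ingredient specific to knowing how is a family of systems with $4w$ states and exponentially many independent abilities, in which every modal subformula inspects at most one of these abilities. A fresh symbol carries only $4w$ bits on such a system.

In Sec.~\ref{sec:logic} we recall $\LKh$ and define flattenings. In Sec.~\ref{sec:tight} we build up to the main theorem. Sec.~\ref{sec:cons} treats conservative extensions, and Sec.~\ref{sec:final} lists some remaining questions.

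\section{Knowing How Logic}\label{sec:logic}

We fix countably infinite sets $\mathsf{Prop}$ of proposition symbols and $\mathsf{Act}$ of actions. A \emph{plan} is a word over $\mathsf{Act}$, and $\varepsilon$ is the empty plan. Logarithms are in base~$2$.

\begin{definition}
The \emph{formulas} of $\LKh$ are given by
\[
\varphi,\psi ::= p \mid \top \mid \bot \mid \lnot\varphi \mid \varphi\lor\psi \mid \kh(\varphi,\psi)\qquad(p\in\mathsf{Prop}).
\]
The connectives $\land$, $\to$ and $\leftrightarrow$ are abbreviations, and so are $\A\varphi=\kh(\lnot\varphi,\bot)$ and $\E\varphi=\lnot\A\lnot\varphi$.
\end{definition}

\begin{definition}
A \emph{labelled transition system (LTS)} is a triple $\M=\langle S,R,V\rangle$, where $S\neq\emptyset$, $R_a\subseteq S\times S$ for each $a\in\mathsf{Act}$, and $V:\mathsf{Prop}\to2^S$. For $X,Y\subseteq S$ and a plan $a_1\dots a_m$, let $X_0=X$ and let $X_i$ be the image of $X_{i-1}$ under $R_{a_i}$. The plan is \emph{strongly executable} on $X$ iff, for all $i\in[1,m]$, each state of $X_{i-1}$ has an $R_{a_i}$-successor. If in addition $X_m\subseteq Y$, the plan is a \emph{witness} for $(X,Y)$. We write $X\leadsto Y$ when a witness exists.
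\end{definition}

\begin{definition}
The \emph{truth set} $\ts{\varphi}^{\M}$ is defined by $\ts{p}^{\M}=V(p)$, the usual Boolean clauses, and
\[
\ts{\kh(\psi,\chi)}^{\M}=
\begin{cases}
S&\text{if }\ts{\psi}^{\M}\leadsto\ts{\chi}^{\M},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
We write $\M,s\Vdash\varphi$ for $s\in\ts{\varphi}^{\M}$. A formula is \emph{satisfiable} iff it holds at some state of some LTS. Two formulas are \emph{equivalent} iff their truth sets agree in every LTS.
\end{definition}

The following standard facts~\cite{Wang15,Wang18} come directly from the definitions. By (1) and (3), $\A\varphi$ holds iff $\varphi$ holds at all states.

\begin{proposition}\label{prop:basic}
In every LTS: (1) $X\subseteq Y$ implies $X\leadsto Y$; (2) $\leadsto$ is transitive; and (3) $X\leadsto\emptyset$ implies $X=\emptyset$.
\end{proposition}

\begin{definition}
The \emph{length} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, with abbreviations expanded. The \emph{size} of $\varphi$ is its number of distinct subformulas. The \emph{modal depth} $\md(\varphi)$ is the largest number of occurrences of $\kh$ on one branch of the tree. A \emph{modal atom} is a formula $\kh(\psi,\chi)$, and a \emph{leaf} is a modal atom of modal depth $1$. As in~\cite{ACCFS}, $\varphi$ is in \emph{leaf normal form} iff $\md(\varphi)\leq1$.
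\end{definition}

Size never exceeds length, so lower bounds on size apply to both. We now define the transformations under study.

\begin{definition}\label{def:flat}
Given $\varphi$, a proposition symbol of $\varphi'$ is \emph{fresh} iff it does not occur in $\varphi$. We call $\varphi'$ a \emph{$(d,k)$-flattening} of $\varphi$ iff:
\begin{enumerate}
\item[(1)] $\md(\varphi')\leq d$, and $\varphi'$ has at most $k$ fresh symbols; and
\item[(2)] for all $\M$ and $s$, we have $\M,s\Vdash\varphi$ iff $\M',s\Vdash\varphi'$ for some $\M'$ that differs from $\M$ at most in the valuation of the fresh symbols.
\end{enumerate}
We write $\cost(n,d,k)$ for the least $N$ such that every formula of length at most $n$ has a $(d,k)$-flattening of size at most $N$.
\end{definition}

\begin{example}\label{ex:flat}
Let $\theta=\kh(q,p)$ and $\varphi=\kh(p,q\land\theta)$. Splitting cases on $\theta$ gives the $(1,0)$-flattening $(\theta\land\kh(p,q))\lor(\lnot\theta\land\kh(p,\bot))$. Naming $\theta$ by $r$ gives the $(1,1)$-flattening $\kh(p,q\land r)\land(\theta\to\A r)\land(\lnot\theta\to\A\lnot r)$.
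\end{example}

The procedure \textsc{Flatten}~\cite[Alg.~1]{ACCFS} names all modal atoms in turn, from the inside out. With the defining conjuncts of Ex.~\ref{ex:flat}, it gives a $(1,n)$-flattening of length $O(n)$.\footnote{The defining conjunct printed in~\cite{ACCFS} is $\A r\leftrightarrow\theta$, to which $\A r\lor\A\lnot r$ should be added. Without it, the unsatisfiable $\theta=\kh(\top,\bot)$ is sent to the satisfiable $r\land(\A r\leftrightarrow\theta)$.}

\section{A Tight Bound for the Flattening Problem of $\LKh$}\label{sec:tight}

We determine $\cost(n,d,k)$ in four steps: (i) we reduce modal depth without fresh symbols, see Props.~\ref{prop:size} and~\ref{prop:length}; (ii) we use fresh symbols to divide the input into short pieces, see Prop.~\ref{prop:upper}; (iii) we store tables of bits in the abilities of small systems, see Prop.~\ref{prop:read}; and (iv) we show that a shallow formula needs many modal atoms to evaluate these tables, see Prop.~\ref{prop:lower}.

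Step (i) uses the fact that a modal atom holds everywhere or nowhere. So, if $\psi[\top/\theta]$ and $\psi[\bot/\theta]$ result from replacing an occurrence of a modal atom $\theta$ in $\psi$ by a constant, then $\psi$ is equivalent to
\begin{equation}\label{eq:split}
(\theta\land\psi[\top/\theta])\lor(\lnot\theta\land\psi[\bot/\theta]).
\end{equation}
The \emph{weight} of a formula is its number of occurrences of $\kh$. In the next two proofs, different occurrences of a modal atom count as different atoms.

\begin{proposition}\label{prop:size}
Let $L\geq2$ and $d\geq1$ be integers, and let $\varphi$ have length $n$ and weight less than $L^d$. Then $\varphi$ has a $(d,0)$-flattening of size $O(2^Ln)$.
\end{proposition}
\begin{proof}
An atom has \emph{rank} $r\in[1,d]$ if its weight is at least $L^{r-1}$ and less than $L^r$. Its \emph{children} are the maximal atoms properly inside it. Let $H(\theta)$ be the set of children of $\theta$ that have the same rank as $\theta$. Children are disjoint, so $|H(\theta)|<L$. All other children have smaller rank.

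We define $\theta^*$ from the inside out. For $b:H(\theta)\to\{\top,\bot\}$, obtain $\theta^b$ from $\theta$ by replacing each $\eta\in H(\theta)$ by $b(\eta)$, and each other child $\eta$ by $\eta^*$. Put
\[
\theta^*=\bigvee_b\Big(\theta^b\land\bigwedge_{b(\eta)=\top}\eta^*\land\bigwedge_{b(\eta)=\bot}\lnot\eta^*\Big).
\]
By induction and~\eqref{eq:split}, $\theta^*$ is equivalent to $\theta$, and $\md(\theta^*)$ is at most the rank of $\theta$. Replacing each maximal atom $\theta$ of $\varphi$ by $\theta^*$ therefore gives a $(d,0)$-flattening.

Let $n_\theta$ be the length of $\theta$ when each child is counted as one symbol. Apart from subformulas of the $\eta^*$, the formula $\theta^*$ has $O(2^Ln_\theta)$ subformulas. The bound follows since $\sum_\theta n_\theta\leq2n$. \qed
\end{proof}

This construction shares subformulas. When $d$ is fixed, we can also control the length.

\begin{proposition}\label{prop:length}
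There is a constant $C$ such that every $\varphi$ as in Prop.~\ref{prop:size} has a $(d,0)$-flattening of length at most $n(C2^Ln^3)^d$.
\end{proposition}
\begin{proof}
We first show: ($*$) a formula $\psi$ of length at most $n$ with $h$ occurrences of leaves has a $(1,0)$-flattening of length at most $C2^hn^3$.

The case $h=0$ is trivial. If $h=1$, the $m\leq n$ atoms of $\psi$ lie on one branch. For $m\geq2$, apply~\eqref{eq:split} to the atom of weight $\lceil m/2\rceil$. This gives a fixed Boolean combination of four formulas, each of length at most $n$ and with at most $\lceil m/2\rceil$ atoms, again on one branch. Recursion yields length $O(m^2n)=O(n^3)$. If $h\geq2$, apply~\eqref{eq:split} to an atom $\theta$ that is maximal among those containing exactly one leaf. By maximality, $\psi[\top/\theta]$ and $\psi[\bot/\theta]$ have $h-1$ leaves. The resulting bounds satisfy $\ell_h\leq2\ell_{h-1}+O(n^3)$, which proves ($*$).

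We now use induction on $d$, starting from the trivial case $d=0$. In $\varphi$, replace each atom that is maximal among those of weight less than $L^{d-1}$ by a temporary symbol. The leaves of the result come from disjoint atoms of weight at least $L^{d-1}$, so there are fewer than $L$ of them. Apply ($*$), and then substitute for each temporary symbol the $(d-1,0)$-flattening of its atom given by the inductive hypothesis. Substitution preserves equivalence, the modal depth is at most $d$, and the length is at most $C2^Ln^3\cdot n(C2^Ln^3)^{d-1}$. \qed
\end{proof}

For step (ii) we name subformulas according to their length, whether or not they are modal atoms. This is done by the function \textsc{Cut} in Alg.~\ref{alg:cut}.

\begin{algorithm}[t]
\caption{\textsc{Cut}}\label{alg:cut}
\begin{algorithmic}[1]
\Require $m\geq1$
\Function{Cut}{$\varphi,m$}
\State $\varphi_0,D\gets\varphi,\emptyset$
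\While{$|\varphi_0|>2m+1$}
\State $\delta\gets$ a minimal subformula of $\varphi_0$ of length greater than $m$
\State $r\gets$ a proposition symbol not used so far
\State $\varphi_0\gets\varphi_0$ with one occurrence of $\delta$ replaced by $r$
\State $D\gets D\cup\{\A(r\leftrightarrow\delta)\}$
\EndWhile
\State \Return $\varphi_0\land\bigwedge D$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $|\varphi|\leq n$, $d\geq1$, $k\geq0$ and $x=(n/(k+1))^{1/d}$. Then $\varphi$ has a $(d,k)$-flattening of size $O(2^{4x}n)$. For fixed $d$, it also has one of length $2^{O(x+1)}n$.
\end{proposition}
\begin{proof}
Run \textsc{Cut} with $m=\lceil n/(k+1)\rceil$. Each iteration shortens $\varphi_0$ by at least $m$, so there are fewer than $n/m\leq k+1$ iterations. Each $\delta$ contains only fresh symbols introduced earlier. Hence, in any LTS, exactly one valuation of the fresh symbols satisfies $D$, and under it $\varphi_0$ and $\varphi$ have the same truth set. Thus the output satisfies Def.~\ref{def:flat}(2).

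By minimality, $|\delta|\leq2m+1$. So each conjunct of the output has length $O(m)$ and weight at most $4m+3$, and their total length is $O(n)$. Let $L=\lceil(4m+4)^{1/d}\rceil$. Since $m\leq x^d+1$, we have $2\leq L\leq4x+9$. Applying Prop.~\ref{prop:size} to each conjunct gives the first claim. Applying Prop.~\ref{prop:length} gives the second, as $m^{3d}=2^{O(x+1)}$ for fixed $d$. \qed
\end{proof}

We turn to the lower bound. The hard formulas evaluate a forest in which each node looks up a bit, using the values of its children as the address.

\begin{definition}\label{def:table}
Let $w\geq2$ and $d,t\geq1$. Let $T$ be the set of nodes of $t$ disjoint complete $w$-ary trees of height $d$, and assume $|T|\leq2^w$. Roots have height $d$, and a node $v$ of positive height has children $v1,\dots,vw$. An \emph{entry} is a pair in $T\times\{0,1\}^w$, and a \emph{table} is a function $f$ from entries to $\{0,1\}$.

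Given $f$, we define the \emph{critical entry} and the \emph{value} of each node by induction on height. The critical entry of $v$ is $(v,b)$, where $b=0^w$ if $v$ has height $0$, and otherwise $b_i$ is the value of $vi$. The value of $v$ is $f(v,b)$. The table is \emph{accepting} iff all $t$ roots have value $1$.
\end{definition}

For step (iii) we represent each entry by the presence or absence of an action. With these actions alone, a modal atom with a strong precondition or a weak postcondition could test many entries at once. We prevent this by adding further actions that are always present.

\begin{definition}\label{def:model}
Let $W=[1,w]\times\{0,1\}$, let $U$ be a set of $2w$ other states, and let $S=U\cup W$. Choose distinct $w$-element sets $P_v\subseteq U$ for $v\in T$, which is possible as $\binom{2w}{w}\geq2^w$. For $b\in\{0,1\}^w$, let $Q_b=\{(i,b_i)\mid i\in[1,w]\}$. For each pair $X\subseteq U$, $Y\subseteq W$ with $1\leq|X|=|Y|\leq w$, fix its own action $a_{X,Y}$ and a bijection from $X$ to $Y$.

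For a table $f$, the LTS $\M_f$ has states $S$. It interprets $a_{X,Y}$ as the graph of the chosen bijection, except that $a_{P_v,Q_b}$ is empty when $f(v,b)=0$. All other actions are empty. Its valuation is
\[
V(p_v)=P_v,\qquad V(q_{i,c})=\{(i,c)\},\qquad V(z)=Q_{0^w},
\]
and all other symbols are false everywhere.
\end{definition}

Each $\M_f$ is deterministic, and only its transitions depend on $f$. We say that a pair $(X,Y)$ of subsets of $S$ \emph{reads} the entry $(v,b)$ iff $X=P_v$, $Y\cap W=Q_b$ and $X\nsubseteq Y$. A pair reads at most one entry.

\begin{proposition}\label{prop:read}
If $(X,Y)$ reads $(v,b)$, then $X\leadsto Y$ in $\M_f$ iff $f(v,b)=1$. If $(X,Y)$ reads no entry, then whether $X\leadsto Y$ in $\M_f$ does not depend on $f$.
\end{proposition}
\begin{proof}
If $X\subseteq Y$, then $\varepsilon$ is a witness for every $f$. Suppose $X\nsubseteq Y$, so that $X\neq\emptyset$. All transitions go from $U$ to $W$, so any witness is a single action $a_{X',Y'}$ with $X\subseteq X'$. Actions are injective, so there is no witness unless $X\subseteq U$ and $|X|\leq\min(w,|Y\cap W|)$. Assume these conditions, which hold for every pair that reads an entry. There are three cases.
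\begin{enumerate}
\item[(a)] $X$ is none of the $P_v$. Take any $Y'\subseteq Y\cap W$ with $|Y'|=|X|$. Then $a_{X,Y'}$ is a witness for every $f$.
\item[(b)] $X=P_v$, and $Y\cap W$ is none of the $Q_b$. As $|Y\cap W|\geq w$, this set contains both $(i,0)$ and $(i,1)$ for some $i$. Take a $w$-element set $Y'\subseteq Y\cap W$ containing both. It is none of the $Q_b$, so $a_{X,Y'}$ is a witness for every $f$.
\item[(c)] $X=P_v$ and $Y\cap W=Q_b$. A witness $a_{X',Y'}$ must have $X'=P_v$, and hence $Y'=Q_b$. This action is a witness iff $f(v,b)=1$. \qed
\end{enumerate}
\end{proof}

\begin{definition}\label{def:hard}
For $v$ of height $0$, let $\theta_v=\kh(p_v,z)$. For any other node $v$, let
\[
\theta_v=\kh\Big(p_v,\ \bigvee_{i=1}^{w}\big((\theta_{vi}\land q_{i,1})\lor(\lnot\theta_{vi}\land q_{i,0})\big)\Big).
\]
The formula $\Phi_{w,d,t}$ is the conjunction of $\theta_v$ over the $t$ roots $v$.
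\end{definition}

\begin{example}
Let $w=2$ and $d=t=1$, with root $v$. Suppose $f(v1,00)=1$ and $f(v2,00)=0$. In $\M_f$, the leaf $\theta_{v1}$ is true and $\theta_{v2}$ is false. The postcondition of $\theta_v$ then denotes $\{(1,1),(2,0)\}=Q_{10}$, so $\theta_v$ is true iff $f(v,10)=1$. A formula without nesting has to inspect this entry without first learning its address.
\end{example}

\begin{proposition}\label{prop:hard}
The formula $\Phi_{w,d,t}$ has modal depth $d+1$ and length at most $4t(7w)^d$. It is true in $\M_f$ iff $f$ is accepting.
\end{proposition}
\begin{proof}
For $v$ of height $h$, the formula $\theta_v$ has modal depth $h+1$ and length $\ell_h$, where $\ell_0=3$ and $\ell_{h+1}=w(2\ell_h+13)+1\leq7w\ell_h$. The total length is at most $t(3(7w)^d+4)\leq4t(7w)^d$. By induction on height and Prop.~\ref{prop:read}, the arguments of $\theta_v$ denote $P_v$ and $Q_b$, where $(v,b)$ is critical, and $\theta_v$ is true iff $v$ has value $1$. \qed
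\end{proof}

We come to step (iv). A formula of modal depth $d$ is one level short of following the evaluation. We show that, in each tree, one of its modal atoms must find a critical entry before the $w$ bits of its address are available. For a fixed valuation of the fresh symbols, this happens in all $t$ trees for only a small fraction of the tables.

\begin{proposition}\label{prop:lower}
Let $w,d,t$ be as in Def.~\ref{def:table}. If a $(d,k)$-flattening of $\Phi_{w,d,t}$ has $N$ distinct modal atoms, then $N\geq2^{w-1-4wk/t}$. This holds even if Def.~\ref{def:flat}(2) is required only for the systems $\M_f$.
\end{proposition}
\begin{proof}
Let $\Phi'$ be the flattening; by an atom we mean a modal atom of $\Phi'$. Fix $s_0\in S$. For a valuation $\gamma$ of the fresh symbols on $S$, let $\M_f^\gamma$ be the corresponding variant of $\M_f$, and let
\[
G_\gamma=\{f\mid\M_f^\gamma,s_0\Vdash\Phi'\}.
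\]
There are at most $2^{4wk}$ choices of $\gamma$, and the union of the $G_\gamma$ is the set of accepting tables. A uniformly random table is accepting with probability $2^{-t}$: once the bits at all other nodes are fixed, the roots have $t$ fixed and distinct critical entries. We will show that
\begin{equation}\label{eq:goal}
\Pr[G_\gamma]\leq N^t2^{-wt}\quad\text{for every }\gamma.
\end{equation}
Then $2^{-t}\leq2^{4wk}N^t2^{-wt}$, which is the claimed bound.

Fix $\gamma$. An atom \emph{reads} an entry under $f$ iff the pair of truth sets of its arguments in $\M_f^\gamma$ does. An atom $\eta$ \emph{anticipates} a node $v$ under $f$ iff it reads the critical entry of $v$ and $\md(\eta)$ is at most the height of $v$. We prove two auxiliary claims.

\medskip\noindent
($\dagger$) \emph{If $f\in G_\gamma$, then each tree has an anticipated node of positive height none of whose children is anticipated.}

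Suppose that no atom reads the critical entry of some root under $f$. Obtain $g$ by flipping the bit at this entry. By Prop.~\ref{prop:read} and induction on subformulas, every subformula of $\Phi'$ has the same truth set in $\M_f^\gamma$ and $\M_g^\gamma$. So $g\in G_\gamma$. But this root has value $0$ under $g$, a contradiction. Since $\md(\Phi')\leq d$, it follows that every root is anticipated. No node of height $0$ is anticipated, as atoms have positive modal depth. An anticipated node of least height in each tree proves ($\dagger$).

\medskip
For $h\in[0,d]$, let $K_h(f)$ consist of the entries read under $f$ by atoms of modal depth at most $h$, together with the critical entries of the nodes of height less than $h$. Thus $\emptyset=K_0(f)\subseteq\dots\subseteq K_d(f)$. Let $[f]_h$ be the set of tables that agree with $f$ on $K_h(f)$.

\medskip\noindent
($\ddagger$) \emph{Let $g\in[f]_h$. Each atom of modal depth at most $h+1$ reads the same entry, if any, under $f$ and $g$. Each node of height at most $h$ has the same critical entry under $f$ and $g$.}

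Indeed, by induction, subformulas of modal depth at most $h$ have the same truth sets in $\M_f^\gamma$ and $\M_g^\gamma$. The case of an atom follows from Prop.~\ref{prop:read}, because any entry it reads lies in $K_h(f)$. This gives the first assertion. By induction on height, nodes of height less than $h$ have the same critical entries and values, because these entries lie in $K_h(f)$. This gives the second.

\medskip
By ($\ddagger$), $g\in[f]_h$ implies $K_h(g)=K_h(f)$, and so $[g]_h=[f]_h$. Hence the sets $[f]_h$ form a partition $\mathcal P_h$ of the tables, and $\mathcal P_h$ refines $\mathcal P_{h-1}$. Conditioned on a block $[f]_h$, the bits at the entries outside $K_h(f)$ are uniform and independent.

Now fix a tuple $(\eta_1,\dots,\eta_t)$ of atoms. Let $B$ be the set of tables under which, for every $j$, the atom $\eta_j$ anticipates a node of the $j$-th tree none of whose children is anticipated. By ($\dagger$), the $N^t$ sets of this form cover $G_\gamma$. To obtain~\eqref{eq:goal}, it remains to prove $\Pr[B]\leq2^{-wt}$.

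For any table $f$ and $h\in[1,d]$, let $J_h(f)$ be the set of $j\in[1,t]$ such that:
\begin{enumerate}
\item[(a)] $\md(\eta_j)\leq h$, and $\eta_j$ reads an entry $(v_j,b_j)$ with $v_j$ a node of height $h$ in the $j$-th tree; and
\item[(b)] the critical entries of all children of $v_j$ lie outside $K_{h-1}(f)$.
\end{enumerate}
Let $Z_h(f)=2^{w|J_h(f)|}$ if $(v_j,b_j)$ is critical for all $j\in J_h(f)$, and let $Z_h(f)=0$ otherwise.

By ($\ddagger$), the following data are constant on each block of $\mathcal P_{h-1}$: the set $J_h$, the entries $(v_j,b_j)$ for $j\in J_h$, and the critical entries of the children of these $v_j$. The latter are $w|J_h|$ distinct entries in $K_h\setminus K_{h-1}$. We have $Z_h\neq0$ iff they carry the bits prescribed by the $b_j$. So $Z_h$ has mean $1$ on each block of $\mathcal P_{h-1}$, and it is constant on each block of $\mathcal P_h$. Conditioning successively on $\mathcal P_{d-1},\dots,\mathcal P_0$, we get
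\[
\mathbb E[Z_1\cdots Z_d]=1.
\]

Finally, let $f\in B$, and let $h\geq1$ be the height of the node that $\eta_j$ anticipates. Its children have height $h-1$ and are not anticipated, so their critical entries are outside $K_{h-1}(f)$. Hence $j\in J_h(f)$. As $\eta_j$ reads only one entry, $j$ belongs to no other $J_{h'}(f)$. Moreover, that entry is critical. Thus $Z_1(f)\cdots Z_d(f)=2^{wt}$ for all $f\in B$, and Markov's inequality gives $\Pr[B]\leq2^{-wt}$. \qed
\end{proof}

A suitable choice of $w$ and $t$ now matches Prop.~\ref{prop:upper}.

\begin{theorem}\label{thm:main}
For $n\geq4$, $d\geq1$ and $k\geq0$,
\[
\log\cost(n,d,k)=\Theta\Big(\log n+\Big(\frac{n}{k+1}\Big)^{1/d}\Big),
\]
with absolute constants. If flattenings are measured by length instead of size, the same holds with constants that depend on $d$.
\end{theorem}
\begin{proof}
The upper bounds are Prop.~\ref{prop:upper}. For the lower bound, let $c=\log\cost(n,d,k)$ and $x=(n/(k+1))^{1/d}$. A disjunction of $\lceil n/2\rceil$ distinct symbols has length at most $n$, and each of its flattenings contains all these symbols. So $c\geq\log n-1\geq\frac12\log n\geq1$.

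Let $t=8(k+1)$ and $w=\lfloor x/224\rfloor$. If $w<\log n$, then $w\leq2c$. Otherwise $w\geq2$ and
\[
|T|\leq2tw^d\leq4t(7w)^d\leq(k+1)(224w)^d\leq n\leq2^w.
\]
So $\Phi_{w,d,t}$ is defined and, by Prop.~\ref{prop:hard}, has length at most $n$. Prop.~\ref{prop:lower} gives $c\geq w/2-1$. In both cases $x<224(w+1)\leq224(2c+3)\leq1120c$. \qed
\end{proof}

The bound is polynomial in $n$ exactly when $(n/(k+1))^{1/d}=O(\log n)$. This gives the following thresholds.

\begin{corollary}
(1) For fixed $d$, all formulas of length at most $n$ have $(d,k(n))$-flattenings of polynomial size iff $k(n)=\Omega(n/\log^dn)$. The same holds for polynomial length.
(2) Without fresh symbols, modal depth $\lceil\log n/\log\log n\rceil$ can always be reached in polynomial size. For any fixed $\epsilon>0$, modal depth $(1-\epsilon)\log n/\log\log n$ cannot.
\end{corollary}

\begin{example}
With $\lfloor\sqrt n\rfloor$ fresh symbols, the worst-case size is $2^{\Theta(n^{1/2})}$ for leaf normal form, and $2^{\Theta(n^{1/4})}$ for modal depth $2$. The hard inputs have modal depth $2$ and $3$, respectively. In each case, removing a single level of nesting already incurs this cost.
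\end{example}

\section{A Lower Bound for Conservative Extensions}\label{sec:cons}

The proof of Prop.~\ref{prop:lower} uses that the fresh symbols are interpreted over the given states. A satisfiability procedure could make do with less, and so we also consider the following notion.

\begin{definition}
A formula $\varphi'$ is a \emph{conservative extension} of $\varphi$ iff, for every formula $\xi$ over the proposition symbols of $\varphi$, the formulas $\varphi\land\xi$ and $\varphi'\land\xi$ are equisatisfiable.
\end{definition}

Every flattening is a conservative extension. Taking $\xi=\lnot\varphi$ shows that $\varphi$ holds wherever a conservative extension of it holds. If one level of nesting may remain, the weaker requirement makes a large difference, since truth values can be recorded by adding states.

\begin{example}\label{ex:two}
Let $\theta_j=\kh(\psi_j,\chi_j)$, for $j\in[1,m]$, be the modal atoms of $\varphi$. Take $\lceil\log(m+1)\rceil$ fresh symbols, and let $\iota_j$ say that they spell $j$ in binary. Write $\psi^\circ$ for $\psi$ with each maximal modal atom $\theta_j$ replaced by $\E\iota_j$. The formula
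\[
\varphi'=\varphi^\circ\land\textstyle\bigwedge_j\big(\E\iota_j\leftrightarrow\kh(\psi_j^\circ,\chi_j^\circ)\big)
\]
has polynomial length and modal depth at most $2$. Where it holds, induction shows that $\E\iota_j$ and $\theta_j$ agree, so $\varphi$ holds. Conversely, given a model of $\varphi\land\xi$, take disjoint copies of it numbered by $0$ and by those $j$ for which $\theta_j$ is true. Let the fresh symbols spell the number of the copy. Formulas over the original symbols keep their truth values, so we obtain a model of $\varphi'\land\xi$.
\end{example}

We show that no such saving is possible for leaf normal form. The first step is that the leaves true in an LTS constrain its states only through inclusions between their arguments. The construction is the one used in~\cite{ACCFS,ABCCDF} to build models.

\begin{proposition}\label{prop:transfer}
Let $\M$ be an LTS and $\Gamma$ a finite set of leaves. Let $\Lambda$ consist of $\bot$ and the arguments of these leaves. Let $S'\neq\emptyset$ carry a valuation $V'$, with propositional truth sets $\ts{\cdot}'$, such that for all $\lambda,\mu\in\Lambda$,
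\[
\ts{\lambda}^{\M}\subseteq\ts{\mu}^{\M}\quad\text{iff}\quad\ts{\lambda}'\subseteq\ts{\mu}'.
\]
Then there is $\M'=\langle S',R',V'\rangle$ that agrees with $\M$ on every leaf in $\Gamma$.
\end{proposition}
\begin{proof}
For each $\kh(\psi,\chi)\in\Gamma$ that is true in $\M$, interpret a separate action as $\ts{\psi}'\times\ts{\chi}'$. Leave all other actions empty.

Let $\kh(\psi,\chi)\in\Gamma$ be true in $\M$. If $\ts{\chi}'\neq\emptyset$, its action is a witness in $\M'$. Otherwise $\ts{\chi}^{\M}=\emptyset$, as $\bot\in\Lambda$. Then $\ts{\psi}^{\M}=\emptyset$ by Prop.~\ref{prop:basic}, so $\ts{\psi}'=\emptyset$ and $\varepsilon$ is a witness.

Conversely, let $\kh(\psi,\chi)\in\Gamma$ be true in $\M'$. If $\ts{\psi}'\subseteq\ts{\chi}'$, then $\varepsilon$ is a witness in $\M$. Otherwise, a witness in $\M'$ is the sequence of actions of some leaves $\kh(\psi_1,\chi_1),\dots,\kh(\psi_m,\chi_m)$ true in $\M$, with $m\geq1$. The set reached after $i$ steps is $\ts{\chi_i}'$. Hence $\ts{\psi}'\subseteq\ts{\psi_1}'$, $\ts{\chi_i}'\subseteq\ts{\psi_{i+1}}'$ for $i<m$, and $\ts{\chi_m}'\subseteq\ts{\chi}'$. These inclusions also hold in $\M$, so $\kh(\psi,\chi)$ is true in $\M$ by Prop.~\ref{prop:basic}. \qed
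\end{proof}

For $x,y\in\{0,1\}^\ell$, write $x\cdot y=\sum_ix_iy_i$. Expanding a balanced tree of exclusive disjunctions gives a propositional formula $\mathsf{even}(x_1,\dots,x_\ell,y_1,\dots,y_\ell)$ of length $O(\ell^2)$ that is true iff $x\cdot y$ is even. Let
\[
\Psi_\ell=\A\,\mathsf{even}(p_1,\dots,p_\ell,\E q_1,\dots,\E q_\ell).
\]
This formula has modal depth $2$ and length $O(\ell^2)$. The next proposition turns a leaf normal form for it into a $\Sigma_2$ communication protocol in the sense of~\cite{BFS}.

\begin{proposition}\label{prop:protocol}
Let $\Psi'$ be a conservative extension of $\Psi_\ell$ in leaf normal form, with $k$ fresh symbols and $N$ distinct leaves. There are a set $I$ with $|I|\leq(2N+1)^2$ and functions $\alpha_{c,i},\beta_i:\{0,1\}^\ell\to\{0,1\}$, for $c\in\{0,1\}^k$ and $i\in I$, such that
\[
x\cdot y\text{ is even}\quad\text{iff}\quad\text{there is $c$ with }\alpha_{c,i}(x)\beta_i(y)=0\text{ for all }i\in I.
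\]
\end{proposition}
\begin{proof}
Let $\sigma_x$ be the conjunction of literals that gives $p_1,\dots,p_\ell$ the values $x$ and makes all $q_j$ false. Let
\[
\xi_y=\bigwedge_{x\cdot y\text{ even}}\E\sigma_x\land\bigwedge_{y_j=1}\E q_j\land\bigwedge_{y_j=0}\lnot\E q_j.
\]
The formula $\Psi_\ell\land\xi_y$ is satisfiable: take one state for each required $\sigma_x$, and one more at which all $p_j$ are false and the $q_j$ have the values $y$. So we can choose $\M_y$ and $s_y$ with $\M_y,s_y\Vdash\Psi'\land\xi_y$.

Let $\Lambda$ consist of $\bot$ and the arguments of the leaves of $\Psi'$, and let $I=\Lambda\times\Lambda$. Let $u_{x,c}$ be the propositional assignment that satisfies $\sigma_x$ and gives the fresh symbols the values $c$. For $i=(\lambda,\mu)$, put
\[
\alpha_{c,i}(x)=1\text{ iff $u_{x,c}$ satisfies }\lambda\land\lnot\mu,\qquad
\beta_i(y)=1\text{ iff }\ts{\lambda}^{\M_y}\subseteq\ts{\mu}^{\M_y}.
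\]

($\Rightarrow$) If $x\cdot y$ is even, some state of $\M_y$ satisfies $\sigma_x$. Its assignment is $u_{x,c}$ for some $c$, and it violates no inclusion that holds in $\M_y$.

($\Leftarrow$) Given such a $c$, add to the states of $\M_y$ a new state with assignment $u_{x,c}$. This neither destroys nor creates an inclusion between truth sets of members of $\Lambda$. By Prop.~\ref{prop:transfer}, we can choose transitions so that all leaves of $\Psi'$ keep their truth values. Then $\Psi'$ still holds at $s_y$, and hence so does $\Psi_\ell$. Each $\E q_j$ still has the value $y_j$. Evaluating the body of $\Psi_\ell$ at the new state shows that $x\cdot y$ is even. \qed
\end{proof}

We use the following theorem of Cao, Qi and Wang, in the case of the field $\mathbb F_3$. Let $H_\ell$ be the matrix with entries $(-1)^{x\cdot y}$, for $x,y\in\{0,1\}^\ell$.

\begin{proposition}[\cite{CQW}]\label{prop:rigid}
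There is $\delta>0$ such that, for all sufficiently large $\ell$, every $2^\ell\times2^\ell$ matrix over $\mathbb F_3$ of rank at most $2^{\sqrt\ell}$ differs from $H_\ell$ in at least $\delta4^\ell$ entries.
\end{proposition}

That rigidity rules out short protocols of this kind is due to Razborov (see~\cite{Wunderlich}), and the argument uses the polynomial approximations of~\cite{Razborov,Smolensky}. We spell it out because we need the dependence on $k$ and $N$ separately.

\begin{theorem}\label{thm:cons}
For all sufficiently large $n$, there is a formula of length at most $n$ and modal depth $2$ such that each of its conservative extensions in leaf normal form, with $k$ fresh symbols and $N$ distinct leaves, satisfies
\[
(k+1)\log(N+2)=\Omega(n^{1/4}).
\]
In particular, polynomial size requires $k=\Omega(n^{1/4}/\log n)$.
\end{theorem}
\begin{proof}
Take $\Psi_\ell$ with $\ell=\Theta(\sqrt n)$ and $|\Psi_\ell|\leq n$, and apply Prop.~\ref{prop:protocol} to the given extension. For bits $z_j$ and independent uniform coefficients $\rho_{g,j}\in\mathbb F_3$, consider
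\[
\nu_e(z)=\prod_{g=1}^{e}\Big(1-\big(\textstyle\sum_j\rho_{g,j}z_j\big)^2\Big).
\]
Its value is always $0$ or $1$. It is $1$ if all $z_j$ are $0$, and otherwise it is $0$ except with probability $3^{-e}$. Rank is subadditive, and it is submultiplicative under entrywise products. So applying $\nu_e$ entrywise to matrices whose ranks sum to at most $r$ gives a matrix of rank at most $(1+r^2)^e$.

Fix a constant $e$ with $2\cdot3^{-e}<\delta$. For each $c\in\{0,1\}^k$, obtain $B_c$ by applying $\nu_{e+k}$ to the matrices $(\alpha_{c,i}(x)\beta_i(y))_{x,y}$, for $i\in I$. Each of these has rank at most $1$, so $B_c$ has rank at most $r=(1+|I|^2)^{e+k}$. Obtain $B$ by applying $\nu_e$, with new coefficients, to the $2^k$ matrices $B_c$. The rank of $B$ is at most
\[
(1+4^kr^2)^e=(N+2)^{O(k+1)}.
\]
By Prop.~\ref{prop:protocol}, each entry $B(x,y)$ equals $x\cdot y\bmod2$, except with probability at most $2^k3^{-e-k}+3^{-e}<\delta$. Hence, for some choice of coefficients, the matrix with entries $1-2B(x,y)$ differs from $H_\ell$ in fewer than $\delta4^\ell$ places. Its rank exceeds that of $B$ by at most $1$. Prop.~\ref{prop:rigid} now gives $(N+2)^{O(k+1)}>2^{\sqrt\ell}$, and the result follows. \qed
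\end{proof}

\section{Final Remarks}\label{sec:final}

We determined, up to a polynomial, the size needed to flatten formulas of $\LKh$ for every target depth and every number of fresh symbols. Within polynomial size, the normal form of~\cite{ACCFS} can be improved by a logarithmic factor in its number of fresh symbols, and by no more. The analyses in~\cite{ACCFS,ABCCDF} show that plans matter little for satisfiability. Our main lower bound depends on them: even plans of one action give a small system exponentially many independent abilities, and a flattening has to be correct for every choice of these.

Three questions remain. First, for conservative extensions in leaf normal form and of polynomial size, the number of fresh symbols needed lies between $\Omega(n^{1/4}/\log n)$ and $O(n/\log n)$, and we have not closed this gap. Second, the systems $\M_f$ use exponentially many actions, so our proof does not give the trade-off for a fixed finite set of actions. Third, when $d$ grows with $n$, our bounds are tight for size but leave the optimal length undetermined.

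\end{document}
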